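# Adversarial Training of Wide DNNs Need Not Degenerate: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu and Wang (2024) argued that adversarial training (AT) of a wide deep neural network (DNN) follows a linear model and eventually *degenerates* to the result of standard training. Their analysis uses gradient flow. We determine how far it extends to gradient descent, keeping their architecture, loss and attack. For every step size $\gamma$ at which standard training is stable, there is a sharp critical attack rate, which grows only like $\log(1/\gamma)$. Below this rate, AT degenerates. Just above it, AT still converges and the neural tangent kernel stays frozen, but the input gradient shrinks permanently. Suitable warm-ups of the attack drive AT to a gradient-regularized interpolant, which we give in closed form. For data in a subspace of fixed dimension, they achieve arbitrarily small robust test risk at every stable step size. Under gradient flow with the same attack schedules, that risk stays above a fixed constant at all times.

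## 1 Introduction

Adversarial training (Madry et al., 2018) defends a network by fitting it to perturbed inputs. The robustness it provides often decays late in training (Rice et al., 2020). Fu and Wang (2024) proposed an explanation based on the neural tangent kernel (NTK). They model the attack as unconstrained gradient ascent with rate $\eta$. In their limit, the attack multiplies each residual by $e^{\eta q_*}$, where $q_*$ is the diagonal of a frozen kernel of input gradients, the *adversarial regularization kernel* (ARK). Reweighting the residuals does not change the final interpolant, so AT ends where standard training ends. They call this *AT degeneration*.

In standard training, gradient descent on a wide network has the same limit as gradient flow at every stable step size (Lee et al., 2019). This suggests a question: *Does AT degeneration also hold at every such step size, and if not, what does AT converge to?*

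We show that degeneration fails above an explicit threshold. The factor $e^{\eta q_*}$ multiplies the step size, so a moderate attack can destabilize a very small step. The linear model then diverges. The network cannot recover by lowering its NTK, which is exactly constant at infinite width. It recovers by lowering its ARK, and this change persists after training has converged.

The main difficulty is the precision required. In input dimension $d$, the network moves a distance of order $\sqrt d$ in the NTK norm, while its predictions must be determined to accuracy $o(1)$. We control the motion with an almost conserved energy, and the predictions with a cancellation between consecutive steps.

We make three contributions. (1) We locate the threshold for AT degeneration and show that, without a restriction on the attack rate, linearization is guaranteed for order $\log d$ steps and no longer. (2) We compute the limit of AT under attack warm-up. (3) We separate gradient descent from gradient flow in robust test risk.

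## 2 Related Works

**Robustness in the kernel regime.** Wang et al. (2022) show that two-layer networks close to initialization admit adversarial examples. Melamed et al. (2023) show that standard training on a subspace leaves large input gradients normal to it. This is the vulnerability that AT removes in Section 5. Hao and Zhang (2024) and Hou (2026) prove that interpolation harms the adversarial risk of NTK models fitted without attacks. Fu and Wang (2024) is the closest work, and we adopt its model of AT.

**Large step sizes.** The catapult (Lewkowycz et al., 2020) and the edge of stability (Cohen et al., 2021) describe how standard training survives instability by lowering its curvature. The self-stabilization mechanism and the energy we use are due to Damian et al. (2023). See also Cohen et al. (2025), Berthier (2026), and the normal form of MacDonald et al. (2025). Agarwala and Dauphin (2023) observe that ascent steps in *parameter* space shift the stability threshold. Ma and Ying (2021) bound input gradients through the flatness of stable minima. These effects act through the parameter Jacobian, which is constant here.

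For AT, Feng and Paudice (2026) analyze large steps in linear logistic regression with a fixed attack radius. They also study sharpness empirically and in a minimal model. To our knowledge, the threshold, limiting predictor and risk separation below are new.

## 3 Preliminaries

**Notations.** Fix a finite-dimensional Euclidean space $E$ with unit sphere $\mathbb S$, distinct points $Z=(z_1,\dots,z_M)$ in $\mathbb S$, and labels $y\in\mathbb R^M$. Embed $E$ in $\mathbb R^d$ and let $x_i=\sqrt d\,z_i$. By rotation invariance, this covers any normalized training and test inputs with a fixed Gram matrix.

Let $\mathbb B=\{z\in\mathbb R^d:\|z\|\le2\}$. The symbols $O_p$ and $o_p$ refer to $d\to\infty$, and "w.h.p." means with probability tending to one. We compare predictors using
$$\|f\|_\star=\sup_{z\in\mathbb S}\big(|f(\sqrt d z)|+\|\nabla f(\sqrt d z)\|\big).$$

**Wide DNNs.** Consider a scalar-output multilayer perceptron with $L\ge1$ hidden layers:
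$$h^{(1)}=d^{-1/2}W^{(1)}x+b^{(1)},\qquad h^{(l+1)}=n_l^{-1/2}W^{(l+1)}\phi(h^{(l)})+b^{(l+1)}.$$
Weights and biases start as independent centered Gaussians with variances $\sigma_W^2,\sigma_b^2>0$. In the variable $z=x/\sqrt d$, the covariance $\Sigma=\Sigma^{(L+1)}$ and the NTK $\Theta=\Theta^{(L+1)}$ are defined by (Jacot et al., 2018)
$$\begin{aligned}
\Sigma^{(1)}&=\sigma_W^2\,z\cdot z'+\sigma_b^2,&\Sigma^{(l+1)}&=\sigma_W^2\mathbb E[\phi(X_z)\phi(X_{z'})]+\sigma_b^2,\\
\Theta^{(1)}&=z\cdot z'+1,&\Theta^{(l+1)}&=\sigma_W^2\Theta^{(l)}\mathbb E[\phi'(X_z)\phi'(X_{z'})]+\mathbb E[\phi(X_z)\phi(X_{z'})]+1,
\end{aligned}$$
where $X\sim\mathcal{GP}(0,\Sigma^{(l)})$. For $z,z'\in\mathbb S$ and a unit vector $e\perp E$, differentiate once in each argument to define
$$Q(z,z')=\partial_e\partial_e'\Sigma(z,z'),\qquad B(z,z')=\partial_e\partial_e'\Theta(z,z').$$
The kernel $Q$ is the limiting ARK of Fu and Wang. Put $q_*=Q(z,z)$, and let $K,\mathbf Q,\mathbf B$ be the Gram matrices of $\Theta,Q,B$ on $Z$.

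**Assumption 1.** The activation $\phi$ is smooth and not affine, and each derivative of positive order is bounded.

**Assumption 2.** The entries of $K$ are positive, and $0<\gamma<2/\lambda_{\max}(K)$.

Positivity is automatic when $\phi,\phi'\ge0$, as for softplus. The bound on $\gamma$ says that standard training is stable.

**Adversarial training.** At step $k$, the adversarial example $x_{i,k}$ is the time-one value of Fu and Wang's attack
$$\dot x=\eta_{i,k}\,(f_k(x)-y_i)\nabla f_k(x),\qquad x(0)=x_i.\tag{1}$$
Their attack duration $S$ is absorbed into $\eta$. A *schedule* is a deterministic family of rates $\eta_{i,k}\ge0$, bounded uniformly in $k$ and $d$. To define (1) globally, we cut off its vector field smoothly between radii $\frac32\sqrt d$ and $2\sqrt d$. W.h.p. the cutoff is never reached in our theorems.

The parameters then take a gradient step of size $\gamma$ on $\frac12\sum_i(f(x_{i,k})-y_i)^2$, with the $x_{i,k}$ held fixed.

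**Proposition 1 (Infinite-width limit).** *Fix $d$. As $n_1,\dots,n_L\to\infty$ in this order, any finite number of iterates converge in law in $C^1(\sqrt d\,\mathbb B)$ to the process*
$$f_{k+1}(x)=f_k(x)-\gamma\sum_i(f_k(x_{i,k})-y_i)\,\Theta\big(x/\sqrt d,\;x_{i,k}/\sqrt d\big),\tag{2}$$
*with $f_0(\sqrt d\,\cdot)\sim\mathcal{GP}(0,\Sigma)$.*

The proof is in Appendix A. From now on we study (1)–(2).

**Remark 1.** Fu and Wang send $d$ to infinity before the widths. We send it to infinity afterwards, so that the NTK is exactly frozen. Theorem 1 shows that both orders lead to the same linearized model.

## 4 Adversarial Training with a Finite Step Size

### 4.1 The Threshold for AT Degeneration

Let $\bar A_k=\mathrm{Diag}(e^{\eta_{i,k}q_*})$, and write $f(\mathbf x)=(f(x_i))_i$. The discrete version of Fu and Wang's linearized dynamics, started at $f_0$, and the limit of standard training are
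$$\begin{aligned}
f^{\rm lin}_{k+1}(x)&=f^{\rm lin}_k(x)-\gamma\,\Theta(x/\sqrt d,Z)\,\bar A_k\,(f_k^{\rm lin}(\mathbf x)-y),\\
f^{\rm std}(x)&=f_0(x)-\Theta(x/\sqrt d,Z)K^{-1}(f_0(\mathbf x)-y).
\end{aligned}$$
Define
$$\kappa(A)=\gamma\lambda_{\max}(KA),\qquad \ell=\log\frac2{\gamma\lambda_{\max}(K)},\qquad \eta_c=\frac{\ell}{q_*}.$$
A schedule is *subcritical* if $\sup_{k,d}\kappa(\bar A_k)<2$. For a common constant rate, this means $\eta<\eta_c$.

**Theorem 1 (Where linearization holds).** *Suppose Assumptions 1 and 2 hold.*

*(a) For every schedule there is $c>0$ such that $\max_{k\le c\log d}\|f_k-f_k^{\rm lin}\|_\star=o_p(1)$.*

*(b) For a subcritical schedule, $f_k$ converges w.h.p., and each of*
$$\sup_k\|f_k-f_k^{\rm lin}\|_\star,\qquad\|f_\infty-f^{\rm std}\|_\star,\qquad\sup_{k}\sup_{x\in\sqrt d\,\mathbb S}\|\nabla f_k(x)-\nabla f_0(x)\|$$
*is $O_p(d^{-1/2})$.*

*(c) Under gradient flow, the last two bounds hold for every bounded piecewise continuous schedule.*

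The proof is in Appendix B. In particular, degeneration leaves $\|\nabla f_\infty(x_i)\|^2=q_*+o_p(1)$. The next result shows that $\eta_c$ cannot be increased on any dataset satisfying our assumptions.

**Theorem 2 (Sharpness).** *Suppose Assumptions 1 and 2 hold. Let $\pi_i$ be the squared entries of the unit top eigenvector of $K$. There are $\delta_0,C>0$ such that, for fixed $\delta\in(0,\delta_0)$ and $\eta_{i,k}\equiv(1+\delta)\eta_c$, w.h.p. $f_k$ converges to an interpolant satisfying*
$$\Big|\sum_i\pi_i\|\nabla f_\infty(x_i)\|^2-(1-2\delta)q_*\Big|\le C\delta^2.$$

### 4.2 Closed-Form Limits Beyond the Threshold

A gradual increase of the attack produces much larger changes. To describe them, we use capital letters for rescaled predictors:
$$F(z)=d^{-1/2}f(\sqrt d z),\qquad\text{so that}\qquad\nabla F(z)=\nabla f(\sqrt d z).$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta$ on $\mathbb B$, and put $\Psi(z)=\Theta(\cdot,z)$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_0=\{w\in\mathcal H:w(Z)=0\}$. Define $T_ie=\Pi\,\partial_e\Psi(z_i)$ for $e\in\mathbb R^d$, and $T(u_1,\dots,u_M)=\sum_iT_iu_i$. Set
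$$F^{(s)}=F^{\rm std}-T\Big(\int_0^se^{-tT^*T}dt\Big)\big(\nabla F^{\rm std}(z_i)\big)_{i\le M}.\tag{3}$$
This is the gradient flow, among interpolants, of the double-backpropagation penalty $\frac12\sum_i\|\nabla F(z_i)\|^2$ (Drucker and LeCun, 1992).

Call $Z$ *transitive* if a group of orthogonal maps permutes it transitively. Orthonormal sets and regular polygons are examples. No symmetry is required of the labels.

**Theorem 3 (A common warm-up).** *Suppose Assumptions 1 and 2 hold and $Z$ is transitive. Fix any $\eta\in C^2[0,1]$ with $\eta(0)=\eta_c$ and $\eta'>0$. Use $\eta_{i,k}=\eta(\min\{k/N,1\})$, where $N/\log d\to\infty$. Then w.h.p. $f_k$ converges to an interpolant, and for every $i$ and $k\in\{N,\infty\}$,*
$$\|\nabla f_k(x_i)\|^2\xrightarrow{P}\frac1{\eta(1)}\log\frac{2}{\gamma\lambda_{\max}(K)}.\tag{4}$$
*If $N\ge d$, then also $\sup_{i,k}\|x_{i,k}-x_i\|=O_p(1)$ and*
$$\|f_\infty-f^{(s)}\|_\star=O_p(d^{-1/2}),$$
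*where $s$ is the unique solution of $\frac1M\mathrm{tr}(e^{-2s\mathbf B}\mathbf Q)=\ell/\eta(1)$.*

**Remark 2.** Since $N/\log d$ may diverge arbitrarily slowly, the horizon in Theorem 1(a) has the optimal order. For $N\ge d$, degeneration fails even though the perturbations remain bounded while the inputs have norm $\sqrt d$.

Fu and Wang allow a separate rate for each example. This freedom removes the need for symmetry.

**Theorem 4 (General data).** *Suppose Assumptions 1 and 2 hold. For every $s>0$ and $n\in\mathbb N$ there is a schedule, independent of the labels and constant after $nMd$ steps, under which $f_k$ converges w.h.p. to an interpolant, $\sup_{i,k}\|x_{i,k}-x_i\|=O_p(1)$, and*
$$\|f_\infty-f^{(s)}\|_\star\le U/n+O_p(d^{-1/2}).$$
*Here $U=O_p(1)$ does not depend on $n$.*

Theorems 2–4 are proved in Appendix C.

## 5 Lasting Robustness in Wide DNNs

We now turn to test data. Let $\mu$ be a probability measure on $\mathbb S$, and let $f^*$ belong to the RKHS of $\Theta$ on $E\cap\mathbb B$. For a fixed radius $\rho>0$, the robust risk is
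$$\mathcal R_\rho(f)=\int\sup_{\|\Delta\|\le\rho}\tfrac12\big(f(\sqrt d z+\Delta)-f^*(z)\big)^2\,d\mu(z).$$
Take sets of $M$ distinct training points whose empirical measures converge weakly to $\mu$, with labels $y_i=f^*(z_i)$. Independent samples from an atomless $\mu$ qualify almost surely.

**Theorem 5 (Gradient descent versus gradient flow).** *Suppose Assumption 1 holds and $\Theta>0$ on $\mathbb S\times\mathbb S$.*

*(a) For every $M$, gradient flow with any bounded piecewise continuous schedule satisfies*
$$\inf_t\mathcal R_\rho(f_t)\ge\tfrac12\rho^2q_*-o_p(1).$$
*The same holds for gradient descent with any subcritical schedule.*

*(b) For every $\varepsilon>0$ there is $M_0$ with the following property. For all $M\ge M_0$ and all $\gamma\in(0,2/\lambda_{\max}(K))$, some schedule gives*
$$\liminf_{d\to\infty}\mathbb P\big(f_k\text{ converges and }\mathcal R_\rho(f_\infty)\le\varepsilon\big)\ge1-\varepsilon.$$
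*For transitive training sets, one common linear warm-up suffices.*

The proof is in Appendix D. Early stopping cannot overcome the lower bound in (a), whereas (b) needs no early stopping. Fu and Wang ask, in their discussion of large perturbations, how strong attacks could produce robust NTK models. Theorem 5 gives a construction for their attack.

## 6 Conclusions

Under gradient descent, AT degeneration holds below $\eta_c=q_*^{-1}\log(2/(\gamma\lambda_{\max}(K)))$ and fails immediately above it. Past this threshold, the attack schedule selects a gradient-regularized interpolant whose robustness is permanent.

Our results concern individual infinite-width networks, with $d\to\infty$ before $M\to\infty$. The warm-ups begin at the threshold. We do not determine the behavior at a constant rate far above it, or the supercritical dynamics when $d$ exceeds the widths.

## References

- A. Agarwala and Y. Dauphin. SAM operates far from home: Eigenvalue regularization as a dynamical phenomenon. *ICML*, 2023.
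- R. Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- H. Drucker and Y. LeCun. Improving generalization performance using double backpropagation. *IEEE Trans. Neural Networks*, 1992.
- Y. Feng and A. Paudice. Adversarial training with large step sizes: Implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.
- S. Fu and D. Wang. Theoretical analysis of robust overfitting for wide DNNs: An NTK approach. *ICLR*, 2024. arXiv:2310.06112.
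- Y. Hao and T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236, 2024.
- Y. Hou. Adversarial robustness of NTK neural networks. arXiv:2604.25965, 2026.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
- M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
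- L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. *NeurIPS*, 2025.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- O. Melamed, G. Yehudai, and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*, 2023.
- L. Rice, E. Wong, and J. Z. Kolter. Overfitting in adversarially robust deep learning. *ICML*, 2020.
- Y. Wang, E. Ullah, P. Mianjy, and R. Arora. Adversarial robustness is at odds with lazy training. *NeurIPS*, 2022.

## A Preliminaries

### A.1 Additional Notations

Constants never depend on $d$, $N$ or the step $k$. Derivatives are measured in operator norm. To prove an $O_p$ bound, we work on an event of arbitrarily high probability on which the relevant tight random variables are bounded.

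Let $P_E$ be the orthogonal projection onto $\mathcal H_E=\overline{\mathrm{span}}\,\Psi(E\cap\mathbb B)$. For $F\in\mathcal H$, Lemma A.1(i) below gives
$$\|f\|_\star\le C\big(\sqrt d\,\|P_EF\|+\|F\|\big).\tag{A.1}$$
We split vectors along $E\oplus E^\perp$ as $u=u^\parallel+u^\perp$, and gradients as $\nabla=\nabla_E+\nabla_\perp$.

Residual vectors carry the inner product $\langle R,R'\rangle=R^TK^{-1}R'$. For diagonal $A\succeq\mathrm{Id}$, the operator $\gamma KA$ is self-adjoint in this inner product, with spectrum in $[\gamma\lambda_{\min}(K),\kappa(A)]$.

### A.2 Technical Lemmas

**Lemma A.1.** *Under Assumption 1:*

1. *Each derivative of $\Psi$ is bounded on $\mathbb B$, uniformly in $d$.*
2. *For each $j$ there is a constant $C_j$ such that $\|F_0\|_{C^j(\mathbb B)}\le C_j$ w.h.p.*
3. *$\Sigma\preceq C\Theta$ as kernels, and $K,\mathbf Q,\mathbf B\succ0$.*
4. *$T_iE\subset\mathcal H_E$. For $e,e'\perp E$, we have $T_ie=\partial_e\Psi(z_i)\perp\mathcal H_E$ and $\langle T_ie,T_je'\rangle=\mathbf B_{ij}\,e\cdot e'$.*
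5. *On $\mathbb S$, the coordinates of $\nabla_\perp F^{\rm std}=\nabla_\perp F_0$ are independent centered Gaussian processes with covariance $Q/d$. The joint law of $\sqrt dF_0|_E$ and $\sqrt dF^{\rm std}|_E$ does not depend on $d$.*

*Proof.* We refer to the five claims as (i)–(v).

(i) For an isonormal Gaussian process $\mathsf W$, the $L^2$-valued map $\xi\mapsto\phi(\mathsf W\xi)$ has $j$-th derivative $\phi^{(j)}(\mathsf W\xi)\prod_{i\le j}\mathsf W\xi_i$. Hölder's inequality bounds it independently of dimension. The same applies to $\phi'$.

Start from $\Phi^{(1)}=(\sigma_Wz,\sigma_b)$ and $\Psi^{(1)}=(z,1)$. With $X_z=\mathsf W\Phi^{(l)}(z)$, put
$$\Phi^{(l+1)}=(\sigma_W\phi(X_z),\sigma_b),\qquad\Psi^{(l+1)}=(\sigma_W\phi'(X_z)\otimes\Psi^{(l)},\phi(X_z),1).$$
These are feature maps for $\Sigma^{(l+1)}$ and $\Theta^{(l+1)}$. The chain and product rules bound their derivatives.

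(ii) We may write $\sqrt dF_0=\mathsf W\Phi^{(L+1)}$. The Gaussian process $\sqrt d\,D^jF_0(z)[e_1,\dots,e_j]$, indexed by $\mathbb B^{j+1}$, has bounded variance. Its $L^2$ increments are at most $C$ times Euclidean distance. The Sudakov–Fernique inequality bounds its expected supremum by $C\sqrt d$, and Gaussian concentration gives the claim.

(iii) The last step of the recursion gives $\Sigma\preceq\max(\sigma_W^2,\sigma_b^2)\Theta$, and hence $\mathbf Q\preceq C\mathbf B$. By reflection symmetry, $\partial_e\Phi^{(l)}(z)\perp\Phi^{(l)}(z')$ for $z,z'\in E$ and $e\perp E$. Differentiating the feature maps therefore gives the ARK recursion
$$Q^{(1)}=\sigma_W^2,\qquad Q^{(l+1)}=\sigma_W^2Q^{(l)}\mathbb E[\phi'(X_z)\phi'(X_{z'})].$$

For a continuous nonpolynomial $\psi$, the functions $\psi(w\cdot z+b)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). Neither $\phi$ nor $\phi'$ is a polynomial, so $\Theta^{(2)}$ and $Q^{(2)}$ have positive definite Gram matrices on $Z$. Later layers preserve this property. Indeed, the Schur product of a positive definite matrix with a positive semidefinite matrix of positive diagonal is positive definite.

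(iv), (v) For $z,z'\in E$ and $e\perp E$, both kernels evaluated at $(z+te,z')$ are even in $t$. Their mixed derivatives are bilinear forms on $E^\perp$ invariant under all orthogonal maps, so they are multiples of the inner product. Their restrictions to $E$ do not depend on $d$. Both claims follow. ∎

In particular,
$$\Big\|\sum_iT_iu_i\Big\|^2\ge\lambda_{\min}(\mathbf B)\sum_i\|u_i^\perp\|^2.\tag{A.2}$$

Every iterate has a unique representation
$$F=F^{\rm std}+w+\Theta(\cdot,Z)K^{-1}R,\qquad w\in\mathcal H_0,\quad R=F(Z)-y/\sqrt d.$$
Initially $w_0=0$ and $R_0=r/\sqrt d$, where $r=f_0(\mathbf x)-y$ has a law independent of $d$. Since $\sigma_b>0$,
$$c^Tr\ne0\quad\text{almost surely, for each fixed }c\in(0,\infty)^M.\tag{A.3}$$
Put
$$u_i(w)=\nabla F^{\rm std}(z_i)+T_i^*w,\qquad q_i=\|u_i\|^2,\qquad a_i=e^{\eta_iq_i},\qquad A=\mathrm{Diag}(a_i).$$
By Lemma A.1(v), $q_i(0)=q_*+O_p(d^{-1/2})$. Below we work on the event $\|F^{\rm std}\|_{C^7(\mathbb B)}\le C$, which holds w.h.p.

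**Lemma A.2 (One step).** *For $w,\eta$ in bounded sets and $R$ sufficiently small, one step of AT is*
$$\begin{aligned}
R'&=(\mathrm{Id}-\gamma KA)R+P_2[R,R]+O(\|R\|^3),\\
w'&=w+V_2[R,R]+V_3[R,R,R]+O(\|R\|^4).
\end{aligned}$$
*The multilinear coefficients are bounded and Lipschitz in $(w,\eta)$, and*
$$V_2[R,R]=-\gamma\sum_i a_i\frac{a_i-1}{q_i}R_i^2\,T_iu_i.$$
*The quotient is read as $\eta_i$ when $q_i=0$. Moreover, $\|x_{i,k}-x_i\|\le C\sqrt d\,\|R_k\|$.*

*Proof.* Set $\varrho=F(z)-y_i/\sqrt d$. The rescaled attack satisfies
$$\dot z=\eta_i\varrho\nabla F(z),\qquad\dot\varrho=\eta_i\|\nabla F(z)\|^2\varrho.$$
Thus $|\varrho|+\|z-z_i\|\le C|R_i|$, and the cutoff is inactive. Along the path, $\nabla F=u_i+O(\|R\|)$. Its endpoint $\zeta_i$ and final residual $\varrho_i$ therefore satisfy
$$\varrho_i=a_iR_i+O(\|R\|^2),\qquad\zeta_i-z_i=\frac{a_i-1}{q_i}R_iu_i+O(\|R\|^2).$$
The exact update is
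$$R'=R-\gamma\sum_i\varrho_i\Theta(Z,\zeta_i),\qquad w'=w-\gamma\sum_i\varrho_i\Pi\Psi(\zeta_i).$$
By Lemma A.1 and the variational equations of the attack, this map has bounded derivatives through order five in $(w,R,\eta)$. Expand at $R=0$, using $\Pi\Psi(z_i)=0$. ∎

### A.3 Proof of Proposition 1

We follow the layerwise argument of Jacot et al. (2018), retaining input derivatives. Here $d$ is fixed. For fixed $n_l$, we claim the following as the earlier widths tend to infinity in order:

1. The coordinates of $h_0^{(l)}$ converge in law in $C^1$ to independent $\mathcal{GP}(0,\Sigma^{(l)})$ processes.
2. Their initial empirical NTK converges in probability to $\Theta^{(l)}\mathrm{Id}$, uniformly and with up to one derivative in each input.
3. Their parameter Jacobian $\mathcal J^{(l)}$ varies by $o_p(1)$ in $C^1$ over any parameter ball of fixed radius about the initialization.

All three hold for $l=1$. Assume them for $l$, put $n=n_l$, and take the inner limits. Claim 1 for $l+1$ follows from the central limit theorem in a Sobolev Hilbert space embedded in $C^1$. Claim 2 follows from the Banach-space law of large numbers. Assumption 1 supplies the required moments.

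By claims 2 and 3, $\mathcal J^{(l)}$ and its input derivatives have operator norms bounded independently of $n$ on the parameter ball. Hence $h^{(l)}$ and its input derivatives change by $O(1)$ in Euclidean norm there. The Jacobian of a next-layer coordinate with weight row $W$ has blocks
$$n^{-1/2}\phi(h^{(l)}),\qquad1,\qquad n^{-1/2}(W\odot\phi'(h^{(l)}))^T\mathcal J^{(l)}.$$
The variation of $\mathcal J^{(l)}$ vanishes in the inner limits. By the product rule, the remaining $C^1$ variation is at most $n^{-1/2}$ times a polynomial in $\max_i(|W_{0,i}|+\|h_{0,i}^{(l)}\|_{C^1})$. This maximum is $O_p(\sqrt{\log n})$, which proves claim 3.

The attack endpoint is continuous in the $C^1$ topology at every $C^2$ predictor, by Grönwall's inequality. By claims 2 and 3, each training step moves the parameters by $O_p(1)$ and agrees with (2) up to $o_p(1)$ in $C^1$. Induction over the steps finishes the proof. ∎

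## B Proof of Theorem 1

Let $\theta_0=\sup_{k,d}\|\mathrm{Id}-\gamma K\bar A_k\|$. In case (b), $\theta_0<1$, and we choose $\theta\in(\theta_0,1)$. In case (a), choose $\theta>\max(1,\theta_0)$ and consider the steps with $\theta^k\le d^{1/8}$. Put $m_k=\max(1,\theta^{2k})$.

We have $\|A_k-\bar A_k\|\le C(d^{-1/2}+\|w_k\|)$. Lemma A.2 and induction give, for large $d$,
$$\|R_k\|\le\theta^k\|R_0\|,\qquad\|w_k\|\le C\sum_{j<k}\|R_j\|^2\le Cm_k/d.$$
Consequently $D_k=\|R_k-R_k^{\rm lin}\|$ satisfies $D_{k+1}\le\theta_0D_k+Cm_k/d$, so $D_k\le Cm_k/d$. By (A.1),
$$\|f_k-f_k^{\rm lin}\|_\star\le Cm_k/\sqrt d.$$
This proves (a) and the first bound in (b). In case (b) we also have $R_k\to0$, $w_k\to w_\infty=O(1/d)$ and $\sup_k\|F_k-F_0\|=O(d^{-1/2})$. These give the other two bounds.

For gradient flow, the same expansion gives $\dot R=-KAR+O(\|R\|^2)$ and $\dot w=O(\|R\|^2)$. Since $A\succeq\mathrm{Id}$, we have $\frac d{dt}\|R\|^2\le-\lambda_{\min}(K)\|R\|^2$ while $R$ is small and $\|w\|\le1$. Thus these conditions persist, $R$ decays exponentially, and $w=O(1/d)$. This proves (c). ∎

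## C Proofs of Theorems 2–4

### C.1 Proof Skeleton

Near the threshold, the residual alternates in sign along one eigenvector, and its square drives $w$. Lemma C.1 controls this oscillation. Lemma C.2 identifies the resulting drift with a gradient-penalty flow and improves the error on $\mathcal H_E$, as (A.1) requires.

Let the rates be $C^2$ functions of $\tau\in[0,1]$, and write $p=(w,\tau)$. By Perron–Frobenius, $KA(p)$ has a simple top eigenvalue with a positive eigenvector $v(p)$, normalized by $\langle v,v\rangle=1$. By compactness, the spectral gap is uniform over bounded $A\succeq\mathrm{Id}$. Near $\kappa=2$, define
$$g=\log(\kappa(A)-1),\qquad V=V_2[v,v],\qquad\alpha=\partial_\tau g,\qquad\beta=-\langle\nabla_wg,V\rangle.$$
Since $\partial\kappa/\partial a_i=\gamma v_i^2$,
$$\nabla_wg=\frac{2\gamma}{\kappa-1}\sum_iv_i^2a_i\eta_iT_iu_i,\qquad V=-\gamma\sum_iv_i^2a_i\frac{a_i-1}{q_i}T_iu_i.\tag{C.1}$$
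Finally, put $b=\langle v,R\rangle$ and $\xi=\|R-bv\|/|b|$.

### C.2 Controlling the Oscillation

**Lemma C.1.** *For each $C_0\ge1$ there are $\epsilon_0,C>0$ and $\vartheta<1$ such that the following hold whenever $0<|b_0|\le\epsilon\le\epsilon_0$ and $\xi_0\le C_0$.*

*(a) Suppose the rates are constant, $\|w_0\|\le C_0$, $|g_0|\le\epsilon$ and $\beta_0\ge1/C_0$. Then $w_k$ converges, and*
$$\sup_k\big(\|R_k\|+\|w_k-w_0\|\big)+\sum_k\|R_k\|^2\le C\epsilon,\qquad g_\infty=-|g_0|+O(\epsilon^2+|b_0|).$$

*(b) Suppose $\tau_k=k\nu$ with $\nu=1/N$. Let $w^\circ(\tau)$ have $C^2$ norm at most $C_0$, and let $m:[0,1]\to[1/C_0,C_0]$ be $C_0$-Lipschitz. Assume that along $(w^\circ(\tau),\tau)$,*
$$\beta\ge1/C_0,\qquad|g|+\Big|\frac{dg}{d\tau}\Big|+\|\dot w^\circ-mV\|\le\epsilon.$$
*Assume also that $\|w_0-w^\circ(0)\|\le\epsilon$ and $\nu\log(2+\nu/b_0^2)\le\epsilon^2$. Then, for $k\le N$,*
$$\|w_k-w^\circ(\tau_k)\|+|g_k|+\|R_k\|+\Big|\sum_{j<k}b_j^2-\int_0^{\tau_k}m\Big|\le C\epsilon.$$
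*Moreover, $b_k\neq0$, $\xi_k\le C(\vartheta^k+\epsilon)$ and $\nu\log(2+\nu/b_k^2)\le C\epsilon^2$.*

*Proof.* In case (a), set $\nu=0$ and $w^\circ\equiv w_0$. We work in the tube $\|w-w^\circ(\tau)\|\le\epsilon_1$, where $\epsilon_1$ is a small constant and $\epsilon_0\ll\epsilon_1$.

In a slightly larger tube, $g$ has bounded $C^2$ norm, $v,V,\alpha,\beta$ are Lipschitz, and $\beta\asymp1$. In case (b), the chain rule gives $\alpha=m\beta+O(\epsilon)$ on the curve, so $\alpha\asymp1$ as well. On $v^\perp$, the norm of $\mathrm{Id}-\gamma KA$ is bounded by a constant below one.

Put $\mathsf c=\langle v,P_2[v,v]\rangle$ and
$$I=b^2e^{-\mathsf cb},\qquad\sigma=I+\nu,\qquad H=g^2+\beta I+\alpha\nu\log\frac{\alpha\nu}{\beta I}.$$
The last term is zero when $\nu=0$. This is the energy of Damian et al. (2023), with a corrected amplitude. Since $t-\log t\asymp t+\log(2+1/t)$,
$$H\asymp g^2+b^2+\nu\log(2+\nu/b^2),\qquad\sigma\le CH,\qquad H_0\le C\epsilon^2.\tag{C.2}$$

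Suppose that, for all $k<n$, the iterate lies in the tube and $\sqrt{H_k}\le\epsilon_1$. We show that its distance to the curve and $\sqrt H$ are $O(\epsilon)$ through step $n$, which closes the induction. Write $\Delta$ for a one-step difference.

**Stage 1: Alignment.** While $\xi_k\le C_0$, Lemma A.2 gives $\|\Delta p_k\|\le C\sigma_k$. Projecting onto $v$ and $v^\perp$ gives, for some $\vartheta<1$,
$$b_{k+1}=-b_k\big(e^{g_k}-\mathsf c_kb_k+O(\sigma_k+|b_k|\xi_k)\big),\qquad\xi_{k+1}\le\vartheta\xi_k+C(|b_k|+\nu).\tag{C.3}$$
For small $\epsilon_1$, the conditions $b_k\ne0$ and $\xi_k\le C_0$ persist. Also $|b_j|\le(1+C\epsilon_1)^{k-j}|b_k|$ for $j\le k$, and we may assume $\vartheta(1+C\epsilon_1)<1$. Iterating the second inequality yields
$$\xi_k\le C\mathfrak e_k,\qquad\text{where}\quad\mathfrak e_k=\sqrt{H_k}+\vartheta^k.$$

**Stage 2: Reduced dynamics.** From (C.3),
$$\Delta\log b^2=2g-2\mathsf cb+O(\sqrt H\,\mathfrak e),\qquad\Delta(\mathsf cb)=-2\mathsf cb+O(H).$$
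The terms linear in $b$ cancel in $\Delta\log I$. Together with Lemma A.2, this gives
$$\begin{aligned}
\Delta\log I&=2g+O(\sqrt H\,\mathfrak e),\\
\Delta w&=IV+O(I\mathfrak e),\\
\Delta g&=\alpha\nu-\beta I+O(\sigma\mathfrak e).
\end{aligned}\tag{C.4}$$

**Stage 3: Energy bound.** Expand $H$ in $(g,\log I,\alpha,\beta)$. The leading contribution to $\Delta H$ is
$$2g(\alpha\nu-\beta I)+(\beta I-\alpha\nu)\,2g=0.$$
The errors in (C.4) contribute $O(\sigma\sqrt H\,\mathfrak e)$. The second-order terms, and the $O(\sigma)$ changes of $\alpha$ and $\beta$, contribute $O(\sigma H)$. Therefore
$$|\Delta H_k|\le CH_k\big(\sigma_k+\sqrt{H_k}\,\vartheta^k\big).\tag{C.5}$$
Sum the last line of (C.4) and absorb the term $C\epsilon_1\sum\sigma_k$. This gives
$$\sum_{k<n}\sigma_k\le C\Big(n\nu+\max_{k\le n}\sqrt{H_k}\Big)\le C.\tag{C.6}$$
By (C.5), $H_k\le CH_0\le C\epsilon^2$ for all $k\le n$.

**Stage 4: Conclusion in case (a).** Now (C.6) gives $\sum I_k\le C\epsilon$, and hence $\sum\|\Delta w_k\|\le C\epsilon$. The induction closes, $w_k$ converges, and $b_k\to0$.

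By (C.5), $H_k=H_0(1+O(\epsilon))$. Thus $|g_\infty|=|g_0|+O(\epsilon^2+|b_0|)$. Finally, $|b_{k+1}/b_k|\to e^{g_\infty}$ and $b_k\to0$, which forces $g_\infty\le0$.

**Stage 5: Conclusion in case (b).** By (C.4), $I=(\alpha\nu-\Delta g)/\beta+O(\sigma\mathfrak e)$. We also have $\sum\sigma_k\mathfrak e_k\le C\epsilon$, $|g_k|\le C\epsilon$ and $\sum\|\Delta p_k\|\le C$. Summation by parts gives, for every bounded Lipschitz $\psi$,
$$\sum_{k<n}I_k\psi(p_k)=\nu\sum_{k<n}(\alpha\psi/\beta)(p_k)+O(\epsilon).$$
Taking $\psi=V$ yields
$$w_n=w_0+\nu\sum_{k<n}(\alpha V/\beta)(w_k,\tau_k)+O(\epsilon).$$
By hypothesis, the sequence $w^\circ(\tau_k)$ satisfies the same relation. Discrete Grönwall gives $\|w_n-w^\circ(\tau_n)\|\le C\epsilon$, closing the induction. Taking $\psi=1$ gives the estimate on $\sum b_j^2$. The remaining claims follow from (C.2) and Stage 1. ∎

### C.3 Proof of Theorem 2

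Let $a=e^{(1+\delta)\ell}$ and $k_0=\lfloor c\log d\rfloor$. Appendix B gives
$$\|w_{k_0}\|+\|R_{k_0}\|=o_p(1),\qquad\sqrt dR_{k_0}=(\mathrm{Id}-\gamma aK)^{k_0}r+o_p(1).$$
For small $\delta$, the multiplier on the top eigenvector of $K$ has modulus above one, and all other multipliers have modulus below one. By (A.3), $r$ has a nonzero component on that eigenvector. Hence $b_{k_0}\ne0$ and $\xi_{k_0}\le1$ w.h.p. Moreover,
$$g_{k_0}=\log(2e^{\delta\ell}-1)+o_p(1)=2\delta\ell+O(\delta^2)+o_p(1).$$

By (C.1), both $\nabla_wg$ and $-V$ are, up to $o_p(1)$, positive multiples of $\sum_i\pi_iT_iu_i$. Inequality (A.2) therefore bounds $\beta$ below w.h.p. by a positive constant independent of $\delta$.

Apply Lemma C.1(a) from step $k_0$ with $\epsilon=C\delta$. W.h.p. the iterates converge to an interpolant, with $\|w_\infty\|=O(\delta)$ and $g_\infty=-2\delta\ell+O(\delta^2)$. On the other hand, expanding $g$ in $(\log a_i)_i$ at $A=e^\ell\mathrm{Id}$ gives
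$$g_\infty=2\sum_i\pi_i\big((1+\delta)\eta_c\,q_i(w_\infty)-\ell\big)+O(\delta^2).$$
Comparing the two expressions yields $\sum_i\pi_iq_i(w_\infty)=q_*\frac{1-\delta}{1+\delta}+O(\delta^2)$, as claimed. ∎

### C.4 One Warm-up Phase

For nonempty $\mathcal A\subset\{1,\dots,M\}$, let $\mathcal G_s^{\mathcal A}$ be the affine flow
$$\partial_sw=-X(w),\qquad X(w)=\sum_{i\in\mathcal A}T_iu_i(w).$$
For the full index set, started at zero, it gives (3). Let $\bar w$ be obtained from zero by a fixed finite composition of such flows.

By Lemma A.1(iv), the components in $\mathcal H_E$ and $\mathcal H_E^\perp$ evolve separately. Along $\mathcal G^{\mathcal A}_s\bar w$,
$$u_i^\parallel=O_p(d^{-1/2}),\qquad u_i^\perp=\sum_j\Gamma_{ij}(s)\nabla_\perp F_0(z_j),\qquad\Gamma(s)=e^{-s\mathbf BD_{\mathcal A}}\Gamma(0).$$
Here $D_{\mathcal A}$ is the diagonal indicator of $\mathcal A$, and $\Gamma(0)$ is deterministic and invertible. Lemma A.1(v) then gives
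$$q_i(\mathcal G_s^{\mathcal A}\bar w)=\big(\Gamma(s)\mathbf Q\Gamma(s)^T\big)_{ii}+O_p(d^{-1/2})\tag{C.7}$$
in $C^1$ on bounded intervals of $s$. The leading term is positive.

Let $A^\circ$ be diagonal, with entries $a$ on $\mathcal A$ and $1$ elsewhere. Choose the unique $a>1$ for which $\kappa(A^\circ)=2$, and let $v^\circ$ be the normalized Perron vector of $KA^\circ$.

Call $(\mathcal A,\bar w)$ *balanced* if both $v_i^\circ$ and the leading term of (C.7) are independent of $i\in\mathcal A$. Write $q(s)$ for that term. A singleton is always balanced.

Given $s(\cdot)\in C^2[0,1]$ with $s(0)=0$ and $s'>0$, a *phase* consists of $N$ steps with $\tau_k=k/N$ and
$$\eta_i(\tau)=\mathbf 1_{i\in\mathcal A}\,\frac{\log a}{q(s(\tau))}.$$
Assume $N/\log d\to\infty$, and put
$$\nu=1/N,\qquad\epsilon^2=d^{-1}+\nu\log(2+\nu d)\longrightarrow0.$$
Call a state $(w,R)$ *good for $\bar w$* if
$$\|w-\bar w\|+\|R\|=O_p(\epsilon),\qquad\|P_E(w-\bar w)\|+\nu\log(2+\nu/\|R\|^2)=O_p(\epsilon^2),$$
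and $\|R\|/|c^TR|=O_p(1)$ for each fixed $c\in(0,\infty)^M$. By (A.3), the initial state is good for $0$.

**Lemma C.2.** *A balanced phase maps a state good for $\bar w$ to a state good for $\hat w=\mathcal G^{\mathcal A}_{s(1)}\bar w$. If the rates are then frozen, w.h.p. the iterates converge to an interpolant, and*
$$\|w_\infty-\hat w\|=O_p(\epsilon),\qquad\|P_E(w_\infty-\hat w)\|=O_p(\epsilon^2).$$
*Throughout, $\sup_k\|R_k\|=O_p(\epsilon)$.*

*Proof.* **Stage 1: Tracking.** Let $w^\circ(\tau)=\mathcal G_{s(\tau)}^{\mathcal A}\bar w$. By (C.7), $A=A^\circ+O_p(d^{-1/2})$ in $C^1$ along this curve. Hence $g$ and $dg/d\tau$ are $O_p(d^{-1/2})$. By (C.1),
$$V=-\chi X+O_p(d^{-1/2}),\qquad\chi(\tau)=\frac{\gamma(v_i^\circ)^2a(a-1)}{q(s(\tau))}\quad(i\in\mathcal A).$$
Up to the same error, $\nabla_wg$ is a positive multiple of $X$. Thus (A.2) bounds $\beta$ below, and we may take $m=s'/\chi$.

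The vector $K^{-1}v^\circ=\frac\gamma2A^\circ v^\circ$ is positive, and $b_0=(K^{-1}v^\circ)^TR_0+o_p(\|R_0\|)$. Goodness therefore gives $\|R_0\|/|b_0|=O_p(1)$. Lemma C.1(b) applies with a constant multiple of $\epsilon$.

At the end of the phase, $R_N/\|R_N\|=\pm v^\circ+o_p(1)$. Since $v^\circ$ is positive, all conditions of goodness follow except the bound on $P_E$.

**Stage 2: The component in $\mathcal H_E$.** Put $\omega_k=P_Ew_k$. The vector $u_i^\parallel(w_k)$ depends only on $\omega_k$ and is $O(\epsilon)$ by Stage 1. Let $X_E(\omega)=\sum_{i\in\mathcal A}T_iu_i^\parallel(\omega)$. Lemma A.2 and the alignment bound give
$$\Delta\omega_k=-\chi(\tau_k)b_k^2X_E(\omega_k)+P_EV_3(p_k)[R_k,R_k,R_k]+O\big(b_k^2\,\epsilon(\epsilon+\vartheta^k)\big).$$
Since $\sum b_k^2\le C$ and $|b_k|\le C\epsilon$, the last terms sum to $O(\epsilon^2)$.

For the cubic terms, note that
$$R_{k+1}=-R_k+O\big(|b_k|(\epsilon+\vartheta^k)\big),\qquad\|\Delta p_k\|=O(\epsilon^2).$$
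Two consecutive cubic terms thus sum to $O(|b_k|^3(\epsilon+\vartheta^k))$. Their partial sums are also $O(\epsilon^2)$.

It follows that $\omega_k$ obeys the Euler scheme for $\partial_s\omega=-X_E(\omega)$ at times $s_k=\sum_{j<k}\chi(\tau_j)b_j^2$, with errors whose partial sums are $O(\epsilon^2)$. The exact solution $\omega^\circ(s)=P_E\mathcal G_s^{\mathcal A}\bar w$ has first and second derivatives $O(d^{-1/2})$, so it obeys the same scheme to that accuracy. Discrete Grönwall gives $\omega_k=\omega^\circ(s_k)+O(\epsilon^2)$.

By Lemma C.1(b) and summation by parts, $s_N=\int_0^1\chi m+O(\epsilon)=s(1)+O(\epsilon)$. Therefore $\omega_N=P_E\hat w+O(\epsilon^2)$.

**Stage 3: Frozen rates.** Lemma C.1(a) gives convergence, $\sup_{k\ge N}\|R_k\|=O(\epsilon)$, and $\sum_{k\ge N}\|R_k\|^2=O(\epsilon)$. The further displacement of $w$ is $O(\epsilon)$, so $u_i^\parallel$ remains $O(\epsilon)$. Lemma A.2 now gives $\|\Delta\omega_k\|\le C\epsilon\|R_k\|^2$, which sums to $O(\epsilon^2)$. ∎

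### C.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $\mathcal A=\{1,\dots,M\}$ and $\bar w=0$, so that $a=e^\ell$. The matrices $K,\mathbf Q,\mathbf B$ commute with a transitive permutation group. Hence $v^\circ$ is constant, and $e^{-s\mathbf B}\mathbf Qe^{-s\mathbf B}$ has constant diagonal
$$q(s)=\tfrac1M\mathrm{tr}(e^{-2s\mathbf B}\mathbf Q).$$
Since $\mathbf B,\mathbf Q\succ0$, this function has negative derivative and decreases from $q_*$ to zero. The given warm-up is therefore a balanced phase with $s(\tau)=q^{-1}(\ell/\eta(\tau))$.

Lemma C.2 and (C.7) yield (4). If $N\ge d$, then $\epsilon^2\le3/d$, and the remaining claims follow from (A.1) and Lemma A.2. ∎

*Proof of Theorem 4.* Sweep $n$ times through the singletons $\{1\},\dots,\{M\}$. In each phase use $N=d$ and flow time $\tau s/n$, and freeze the rates after the last phase. By (C.7), these rates are deterministic and do not involve the labels. Let
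$$\hat w=\big(\mathcal G^{\{M\}}_{s/n}\circ\dots\circ\mathcal G^{\{1\}}_{s/n}\big)^n(0).$$
Applying Lemma C.2 to the $nM$ phases gives
$$\|w_\infty-\hat w\|=O_p(d^{-1/2}),\qquad\|P_E(w_\infty-\hat w)\|=O_p(d^{-1}),\qquad\sup_k\|R_k\|=O_p(d^{-1/2}).$$

All the flows are affine, with uniformly bounded linear parts. By Taylor expansion, one sweep differs from the full flow over time $s/n$ by at most $Cn^{-2}\max_i\|u_i(0)\|$. Summing over the sweeps,
$$\|F^{\rm std}+\hat w-F^{(s)}\|\le Cn^{-1}\max_i\|u_i(0)\|.$$
The same argument on $\mathcal H_E$ gives this bound with $u_i^\parallel(0)$ in place of $u_i(0)$. By (A.1), the theorem holds with
$$U=C\max_i\big(\|u_i(0)\|+\sqrt d\,\|u_i^\parallel(0)\|\big)=O_p(1).\qquad∎$$

## D Proof of Theorem 5

For fixed $M$, all predictors under consideration satisfy $\|F\|_{C^2(\mathbb B)}=O_p(1)$, uniformly in training time. Their unscaled Hessians are thus $O_p(d^{-1/2})$. Uniformly for $x=\sqrt dz$ with $z\in\mathbb S$,
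$$\sup_{\|\Delta\|\le\rho}|f(x+\Delta)-f^*(z)|=|f(x)-f^*(z)|+\rho\|\nabla f(x)\|+O_p(d^{-1/2}).\tag{D.1}$$
Lemma A.1(v) gives $\int\|\nabla F_0\|^2d\mu\xrightarrow{P}q_*$. Part (a) now follows from Theorem 1(b) and (c).

For part (b), set $s=t/M$. We will prove
$$\lim_{t\to\infty}\limsup_{M\to\infty}\limsup_{d\to\infty}\ \mathbb E\int\Big(|\sqrt dF^{(s)}-f^*|^2+\|\nabla F^{(s)}\|^2\Big)d\mu=0.\tag{D.2}$$
The constants in the next two stages do not depend on $M$ or $t$.

**Stage 1: Values and tangential gradients.** Let $\varphi=\sqrt dF^{\rm std}|_E$. Let $\Lambda$ be a point evaluation or a directional derivative within $E$, with representer $\psi\in\mathcal H_E$. By the interpolation formula, $\Lambda(\varphi-f^*)$ is obtained by applying to $\sqrt dF_0-f^*$ a functional with representer $\Pi\psi$. Since $\Sigma\preceq C\Theta$,
$$\mathbb E\,|\Lambda(\varphi-f^*)|^2\le C\|\Pi\psi\|^2.$$
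In particular, $\mathbb E\|\nabla_E\varphi(z_i)\|^2\le C$.

The function $\omega_s=\sqrt d\,P_E(F^{(s)}-F^{\rm std})$ follows the gradient flow of $\frac12\sum_i\|\nabla_E(\varphi+\omega)(z_i)\|^2$ in $\mathcal H_E\cap\mathcal H_0$. Cauchy–Schwarz and the energy identity give
$$\mathbb E\|\omega_s\|^2\le s\,\mathbb E\int_0^s\|\dot\omega\|^2\le\frac s2\sum_i\mathbb E\|\nabla_E\varphi(z_i)\|^2\le Ct.$$
Since $\omega_s(z)=\langle\omega_s,\Pi\Psi(z)\rangle$, we obtain
$$\mathbb E\,|\sqrt dF^{(s)}(z)-f^*(z)|^2\le C(1+t)\|\Pi\Psi(z)\|^2\le C(1+t)\,\mathrm{dist}(z,Z)^2.$$
By weak convergence of the empirical measures, $\mathrm{dist}(z,Z)\to0$ on the support of $\mu$. The integral of the right side therefore tends to zero as $M\to\infty$. Also, $\nabla_EF^{(s)}=d^{-1/2}\nabla_E(\varphi+\omega_s)$ contributes nothing as $d\to\infty$.

**Stage 2: Normal gradients.** Fix a unit vector $e\perp E$, and put
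$$\psi_z=\partial_e\Psi(z),\qquad\mathcal C_M=\frac1M\sum_i\psi_{z_i}\otimes\psi_{z_i},\qquad\mathcal C=\int\psi_z\otimes\psi_z\,d\mu.$$
Up to isometry, these objects do not depend on $d$. The flow (3) satisfies
$$\partial_s\,\partial_eF^{(s)}(z)=-\sum_iB(z,z_i)\,\partial_eF^{(s)}(z_i).$$
The vectors $e^{-sM\mathcal C_M}\psi_z$ satisfy the same linear system, starting from $\psi_z$. Hence $\partial_eF^{(s)}(z)$ is a finite linear combination of normal derivatives of $F_0$, with representer $e^{-t\mathcal C_M}\psi_z$.

Use $\Sigma\preceq C\Theta$ and sum over the at most $d$ normal directions. This gives
$$\mathbb E\|\nabla_\perp F^{(s)}(z)\|^2\le C\|e^{-t\mathcal C_M}\psi_z\|^2.$$
The map $z\mapsto\psi_z\otimes\psi_z$ is continuous on the compact set $\mathbb S$, so $\mathcal C_M\to\mathcal C$ in operator norm. The integral of the right side therefore converges to $C\,\mathrm{tr}(\mathcal Ce^{-2t\mathcal C})$. Since $\mathcal C$ is positive and trace class, this tends to zero as $t\to\infty$. This proves (D.2).

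**Stage 3: Choosing the schedule.** By (D.1), (D.2) and Markov's inequality, choose $t$ and then $M_0$ so that, for every $M\ge M_0$,
$$\liminf_{d\to\infty}\mathbb P\big(\mathcal R_\rho(f^{(t/M)})\le\varepsilon/4\big)\ge1-\varepsilon/2.$$
These choices do not involve $\gamma$. Given $M$ and $\gamma$, apply Theorem 4 with $s=t/M$ and $n$ sufficiently large. By (D.1),
$$\sqrt{\mathcal R_\rho(f_\infty)}\le\sqrt{\mathcal R_\rho(f^{(s)})}+(1+\rho)\|f_\infty-f^{(s)}\|_\star+o_p(1),$$
which gives (b). If $Z$ is transitive, use Theorem 3 instead, with $N=d$ and the linear warm-up from $\eta_c$ to $\ell/q(t/M)$. ∎
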